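\documentclass[12pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\bK}{\bar{K}}

\title{A short proof of the boundary expansions for kernel distribution
function estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Uniform expansions for the bias and variance of a boundary corrected kernel
distribution function estimator were obtained by C.~Tenreiro (2015,
arXiv:1501.04206) for kernels that need not have unit mass or zero mean. We
derive both, under the same hypotheses, from one exact identity and one first
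order expansion of the density. The identity also yields the global properties
of the estimator and explicit finite sample bounds.

\bigskip
\noindent {\sc Keywords:} Distribution function estimation; boundary kernels;
bias and variance expansions; Peano kernel.

\bigskip
\noindent AMS 2020 {\sc subject classifications:} 62G05, 62G20
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with a common distribution
function $F$ and a density $f$ that vanishes outside a known interval $[a,b]$.
Let $K$ be a bounded symmetric probability density with support $[-1,1]$, let
$\bK$ be its distribution function, and let the bandwidth $h=h_n$ satisfy
$0<h\leq(b-a)/2$ and $h\to0$. The usual kernel estimator of $F(x)$, the average
of $\bK((x-X_i)/h)$ over $i\leq n$ \citep{Nad:64}, has a bias of order $h$
rather than $h^2$ near an endpoint where $f$ is positive.

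To remove this effect, \citet{Ten:13} lets the kernel depend on the distance to
the endpoint. A left boundary kernel is a measurable function $K^L(u;\alpha)$ of
$u\in\R$ and $\alpha\in\,]0,1[$, possibly taking negative values, that vanishes
for $u\notin[-1,\alpha]$ and satisfies
$|\mu_{0,L}|(\alpha):=\int|K^L(u;\alpha)|\,du<\infty$. We write
$$\bK^L(u;\alpha)=\int_{-\infty}^uK^L(v;\alpha)\,dv
\quad\mbox{and}\quad
\mu_{k,L}(\alpha)=\int u^kK^L(u;\alpha)\,du.$$
With the mirror image $K^L(-u;\alpha)$ as right boundary kernel, the corrected
estimator $\tF_{nh}(x)$ equals $0$ for $x\leq a$, equals $1$ for $x\geq b$, and
is otherwise given by
\begin{equation}\label{estimator}
\tF_{nh}(x)=\frac1n\sum_{i=1}^n
\begin{cases}
\bK^L\big((x-X_i)/h;(x-a)/h\big), & a<x<a+h,\\
\bK\big((x-X_i)/h\big), & a+h\leq x\leq b-h,\\
1-\bK^L\big((X_i-x)/h;(b-x)/h\big), & b-h<x<b.
\end{cases}
\end{equation}
The kernels of \citet{Ten:13} have $\mu_{0,L}=1$ and $\mu_{1,L}=0$. The main
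theorem of \citet{Ten:15} gives the bias and variance of $\tF_{nh}$ in the
boundary region under the weaker condition
\begin{equation}\label{C}
\alpha\big(1-\mu_{0,L}(\alpha)\big)+\mu_{1,L}(\alpha)=0,
\quad\alpha\in\,]0,1[.
\end{equation}
For later work on this boundary problem see \citet{Ten:18} and
\citet{ZhaLZ:20}.\footnote{We have not had access to the full texts of these two
articles. The comparison of proofs that follows refers to \citet{Ten:15}.}

The proof in \citet{Ten:15} writes the mean of the estimator as an integral of
$F$ against $K^L$, and expands $F$ to second order about $x$. This leaves
unwanted terms in $F(x)$ and $hF'(x)$. Two more expansions, of $F$ and of $F'$
about $a$, show that these terms cancel at order $h$ and identify their
contribution at order $h^2$. All three expansions are then used again for the
variance.

The aim of this note is to give a proof in which the unwanted terms never
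appear. We subtract the indicator $I(X_i\leq x)$ from each summand of
(\ref{estimator}), and from its square, before taking expectations. The bias
becomes an integral of the density against $\bK^L(u;\alpha)-I(u\geq0)$, and
(\ref{C}) says precisely that this function has integral zero over
$[-1,\alpha]$. A single first order expansion of $f$ about $x$ then gives both
the bias and the variance.

The ingredients are classical. The difference between an integrated kernel and a
step function is a Peano kernel, in the language of numerical integration. For
the uncorrected estimator it is used in the Fourier calculations of
\citet[proof of Lemma~1]{ChaMT:14}, who build on \citet{Abd:93}. The second
moment minus $F(x)$ is the quantity called $C(x,h)$ in \citet{Ten:15}, where it
is converted back into an integral of $F$. Our contribution is to keep the
density in both moments and to read (\ref{C}) as a vanishing integral.

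The main theorem is stated in Section~\ref{secboundary}, and the two global
theorems of \citet{Ten:15} in Section~\ref{secglobal}. Section~\ref{secfinite}
gives the finite sample bounds that our argument provides. Everything is proved
in Section~\ref{secproofs}, starting with the main theorem, whose proof uses no
other result.

\section{Boundary behaviour}\label{secboundary}

By (\ref{estimator}), the estimator built from $-X_1,\dots,-X_n$ on $[-b,-a]$
takes the value $1-\tF_{nh}(x)$ at $-x$. This reflection carries every statement
about the left half of $[a,b]$ to the right half, so only the left endpoint
needs attention. Derivatives at $a$ and $b$ are one-sided, and we take $f=F'$ on
$[a,b]$ whenever $F$ is continuously differentiable there.

\begin{theorem}[\citealp{Ten:15}, Theorem 1]\label{main}
Assume that (\ref{C}) holds, that
$\sup_{\alpha\in\,]0,1[}|\mu_{0,L}|(\alpha)<\infty$, and that $F$ is twice
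continuously differentiable on $[a,b]$. Then, uniformly in $x\in\,]a,a+h[$ and
with $\alpha=(x-a)/h$:

\medskip
a)
$$\E\tF_{nh}(x)-F(x)=\frac{h^2}{2}F''(x)\mu_L(\alpha)+o(h^2),$$
where $\mu_L(\alpha)=\mu_{2,L}(\alpha)-\alpha\mu_{1,L}(\alpha)$;

\medskip
b)
$$\Var\,\tF_{nh}(x)=\frac{F(x)(1-F(x))}{n}-\frac hnF'(x)\nu_L(\alpha)
+O(n^{-1}h^2),$$
where $\nu_L(\alpha)=m_{1,L}(\alpha)+\alpha(1-\mu_{0,L}(\alpha)^2)$ and
$m_{1,L}(\alpha)=\int2u\bK^L(u;\alpha)K^L(u;\alpha)\,du$.
\end{theorem}

\begin{remark}
Our proof of b) does not use (\ref{C}). The variance expansion therefore holds
for every boundary kernel with $\sup_\alpha|\mu_{0,L}|(\alpha)<\infty$.
\end{remark}

\section{Global behaviour}\label{secglobal}

The mean integrated squared error of $\tF_{nh}$ is the sum of
$$\mathbf V(F;h)=\int_a^b\Var\,\tF_{nh}(x)\,dx
\quad\mbox{and}\quad
\mathbf B(F;h)=\int_a^b\{\E\tF_{nh}(x)-F(x)\}^2dx.$$
Its expansion has the form found by \citet{Jon:90} in the absence of a boundary.
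Put $\mu=\int u^2K(u)\,du$ and $\nu=\int2u\bK(u)K(u)\,du$.

\begin{theorem}[\citealp{Ten:15}, Theorem 2]\label{mise}
Assume that (\ref{C}) holds, that $\int_0^1|\mu_{0,L}|(\alpha)^2d\alpha<\infty$,
and that $F$ is twice continuously differentiable on $[a,b]$. With
$R=\int_a^bF''(x)^2dx$,
$$\mathbf V(F;h)=\frac1n\int_a^bF(x)(1-F(x))\,dx-\frac{h\nu}{n}+O(n^{-1}h^2),
\qquad
\mathbf B(F;h)=\frac{h^4\mu^2R}{4}+o(h^4).$$
Unless $F$ is uniform on $[a,b]$, the sum of the leading terms is smallest at
$h_0=\{\nu/(\mu^2Rn)\}^{1/3}$.
\end{theorem}

The next result concerns the supremum norm $\|\cdot\|$. Its counterparts for the
uncorrected estimator go back to \citet{Nad:64} and \citet{Win:79}. Put
$r_n=(2n/\log\log n)^{1/2}$.

\begin{theorem}[\citealp{Ten:15}, Theorem 3]\label{supremum}
If $\sup_{\alpha\in\,]0,1[}|\mu_{0,L}|(\alpha)<\infty$, then
$\|\tF_{nh}-F\|\to0$ almost completely. The Chung--Smirnov property
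$$\limsup_{n\to\infty}r_n\|\tF_{nh}-F\|\leq1\quad\mbox{almost surely}$$
holds under either of the following additional assumptions: (i) $F$ is Lipschitz
on $[a,b]$ and $r_nh\to0$; (ii) $F'$ is Lipschitz on $[a,b]$, (\ref{C}) holds,
and $r_nh^2\to0$.
\end{theorem}

\section{Finite sample bounds}\label{secfinite}

The remainders in Theorem~\ref{main} can be bounded explicitly, by formulas that
also cover interior points. For this purpose we set $K^L(\cdot;1)=K$. Then
(\ref{C}) holds at $\alpha=1$, and $\mu_L(1)=\mu$, $\nu_L(1)=\nu$. We also write
$c=(a+b)/2$ and $M(\alpha)=1+|\mu_{0,L}|(\alpha)$.

\begin{theorem}\label{finite}
Assume that (\ref{C}) holds and that $F'$ is Lipschitz on $[a,b]$ with constant
$\lambda$. For $x\in\,]a,c]$ and $\alpha=\min\{(x-a)/h,1\}$,
\begin{gather}
|\E\tF_{nh}(x)-F(x)|\leq\lambda M(\alpha)h^2,\label{bias1}\\
\big|n\Var\,\tF_{nh}(x)-F(x)(1-F(x))+hF'(x)\nu_L(\alpha)\big|
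\leq2\lambda M(\alpha)^2h^2.\label{var}
\end{gather}
If moreover $F''$ exists and is continuous on $[a,b]$, with modulus of
continuity $\omega$, then
\begin{equation}\label{bias2}
\Big|\E\tF_{nh}(x)-F(x)-\frac{h^2}{2}F''(x)\mu_L(\alpha)\Big|
\leq M(\alpha)\,\omega(h)h^2.
\end{equation}
\end{theorem}

\section{Proofs}\label{secproofs}

\noindent\textbf{Proof of Theorem \ref{main}:}
Let $x=a+\alpha h$, $U=(x-X_1)/h$ and $Y=\bK^L(U;\alpha)$, so that
$\tF_{nh}(x)$ is the average of $n$ independent copies of $Y$. The functions
$$D_k(u)=\bK^L(u;\alpha)^k-I(u\geq0),\quad k=1,2,$$
are bounded uniformly in $\alpha$ and vanish for $u<-1$. The density $hf(x-uh)$
of $U$ vanishes for $u>\alpha$, and $\Prob(U\geq0)=F(x)$. Hence
\begin{equation}\label{identity}
\E Y^k-F(x)=h\int_{-1}^\alpha D_k(u)f(x-uh)\,du.
\end{equation}
The absolutely continuous function $\bK^L(\cdot;\alpha)$ equals $0$ at $-1$ and
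$\mu_{0,L}(\alpha)$ at $\alpha$. Integrating by parts, and using (\ref{C}) in
the first two lines, we find
\begin{equation}\label{moments}
\begin{aligned}
\int_{-1}^\alpha D_1(u)\,du
 &=\alpha\big(\mu_{0,L}(\alpha)-1\big)-\mu_{1,L}(\alpha)=0,\\
\int_{-1}^\alpha 2uD_1(u)\,du
 &=\alpha^2\big(\mu_{0,L}(\alpha)-1\big)-\mu_{2,L}(\alpha)=-\mu_L(\alpha),\\
\int_{-1}^\alpha D_2(u)\,du
 &=\alpha\big(\mu_{0,L}(\alpha)^2-1\big)-m_{1,L}(\alpha)=-\nu_L(\alpha).
\end{aligned}
\end{equation}
For $-1\leq u\leq\alpha$ the point $x-uh$ lies in $[a,b]$, where $f'$ is
uniformly continuous. So $f(x-uh)=f(x)-uhf'(x)+o(h)$ uniformly in $x$ and $u$,
and (\ref{identity}) becomes
$$\E Y=F(x)+\frac{h^2}{2}f'(x)\mu_L(\alpha)+o(h^2),\qquad
\E Y^2=F(x)-hf(x)\nu_L(\alpha)+O(h^2),$$
uniformly in $x$. The first formula is a). Both $F(x)$ and, by (\ref{identity}),
$\E Y$ are uniformly $O(h)$, so $(\E Y)^2=F(x)^2+O(h^2)$. Subtracting this from
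the second formula and dividing by $n$ gives b).
\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{finite}:}
When $a+h\leq x\leq c$ and $\alpha=1$, the functions $D_k$ vanish outside
$[-1,1]$. Thus (\ref{identity}) and (\ref{moments}) hold for all $x\in\,]a,c]$,
and $x-uh\in[a,b]$ throughout the range of integration. We have
$|D_k|\leq M(\alpha)^k$, $|f(x-uh)-f(x)|\leq\lambda h|u|$ and
$\int_{-1}^\alpha|u|\,du\leq1$. Replacing $f(x-uh)$ by $f(x)$ in
(\ref{identity}) therefore gives
$$|\E Y-F(x)|\leq\lambda M(\alpha)h^2,\qquad
|\E Y^2-F(x)+hf(x)\nu_L(\alpha)|\leq\lambda M(\alpha)^2h^2.$$
The first inequality is (\ref{bias1}). Since $|\E Y+F(x)|\leq M(\alpha)$, it
implies $|(\E Y)^2-F(x)^2|\leq\lambda M(\alpha)^2h^2$, and (\ref{var}) follows
from the second. For (\ref{bias2}), use instead
$|f(x-uh)-f(x)+uhf'(x)|\leq\omega(h)h|u|$ in (\ref{identity}) with $k=1$.
\hfill$\blacksquare$

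\bigskip

\noindent\textbf{Proof of Theorem \ref{mise}:}
We have $M(1)=2$, $|\nu_L(\alpha)|\leq2M(\alpha)^2$ by (\ref{moments}), and
$$\int_a^{a+h}M((x-a)/h)^2dx=h\int_0^1M(\alpha)^2d\alpha=O(h).$$
Integration of (\ref{var}) thus gives
$$n\int_a^c\Var\,\tF_{nh}(x)\,dx
=\int_a^cF(x)(1-F(x))\,dx-h\nu\int_a^cf(x)\,dx+O(h^2).$$
By (\ref{bias1}), the squared bias has integral $O(h^5)$ over $]a,a+h[$. Using
(\ref{bias2}) on $[a+h,c]$, we get
$$\int_a^c\{\E\tF_{nh}(x)-F(x)\}^2dx
=\frac{h^4\mu^2}{4}\int_a^cF''(x)^2dx+o(h^4).$$
Adding the reflected formulas for $[c,b]$ proves both expansions. Subtracting
the third line of (\ref{moments}) from the first at $\alpha=1$ gives the
familiar identity $\nu=\int\bK(1-\bK)$, so $\nu>0$. If $F$ is not uniform then
$R>0$, and differentiation shows that $h_0$ minimises $h^4\mu^2R/4-h\nu/n$.
\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{supremum}:}
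We follow the usual route of comparison with the empirical distribution function
$F_n$ \citep{Win:79}, about which we need two classical facts. The first is the
Dvoretzky--Kiefer--Wolfowitz inequality,
$\Prob(\|F_n-F\|>\varepsilon)\leq2e^{-2n\varepsilon^2}$ for $\varepsilon>0$
\citep{Mas:90}. The second is the theorem of \citet{Fin:71} on the empirical
distribution function $G_n$ of independent uniform variables on $[0,1]$: almost
surely, the sequence $t\mapsto r_n(G_n(t)-t)/2$ is relatively compact in the
supremum norm, and its limit points are the absolutely continuous functions $g$
with $g(0)=g(1)=0$ and $\int_0^1g'(s)^2ds\leq1$. By the Cauchy--Schwarz
inequality, such functions satisfy
$|g(t)|=|\int_0^1g'(s)(I(s\leq t)-t)\,ds|\leq\{t(1-t)\}^{1/2}$. Applying the
theorem to the variables $F(X_i)$, we obtain, for each fixed interval $J$,
\begin{equation}\label{lil}
\limsup_{n\to\infty}r_n\sup_J|F_n-F|\leq2\sup_J\{F(1-F)\}^{1/2}
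\quad\mbox{almost surely}.
\end{equation}

By reflection it suffices to consider $x\in\,]a,c]$. Take $\alpha$ as in
Theorem~\ref{finite} and let $M^*=\sup_{0<\alpha\leq1}M(\alpha)$. Identity
(\ref{identity}) needs neither (\ref{C}) nor any smoothness of $f$, and it gives
$$|\E\tF_{nh}(x)-F(x)|\leq M^*\{F(x+h)-F(x-h)\}.$$
So the bias tends to zero uniformly, and it is uniformly $o(1/r_n)$ under (i).
By (\ref{bias1}) it is also uniformly $o(1/r_n)$ under (ii).

Since $\bK^L((x-X_i)/h;\alpha)=\int I(X_i\leq x-uh)K^L(u;\alpha)\,du$, the
random part of the error is
$$\tF_{nh}(x)-\E\tF_{nh}(x)=\int_{-1}^\alpha(F_n-F)(x-uh)K^L(u;\alpha)\,du.$$
Its absolute value is at most $M^*\|F_n-F\|$, and the exponential inequality
yields almost complete convergence. Finally, choose $\delta>0$ with
$2M^*F(a+\delta)^{1/2}\leq1$. Once $2h\leq\delta$, the cases $\alpha=1$ and
$\alpha<1$ together give
$$\sup_{a<x\leq c}|\tF_{nh}(x)-\E\tF_{nh}(x)|
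\leq\max\Big\{\|F_n-F\|,\;M^*\sup_{[a,a+\delta]}|F_n-F|\Big\}.$$
By (\ref{lil}), each term in the maximum, multiplied by $r_n$, has upper limit
at most $1$ almost surely.
\hfill$\blacksquare$

\end{document}
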